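\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rn}{\mathbb{R}^{n}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Mixed $H_{2}/H_{\infty}$ Filtering on $SO(3)$ using Fixed Vector Directions:\\
Optimal Worst-Case Gain without Loss of Small-Noise Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case attitude filters are expected to pay for their guarantee with a larger mean square error. It is shown that this price vanishes, to leading order in the noise, once the guarantee is required to be global. The setting is attitude kinematics with fixed non-collinear reference directions, additive measurement errors, and no gyro bias. A finite-dimensional filter is derived which attains the smallest possible $\mathcal{L}_{2}$ gain from the disturbances to the chordal error, for all initial errors and all disturbances. As the noise tends to zero, the same filter attains the Kalman mean square error, which no filter can improve to leading order. Both bounds persist asymptotically when white noise and a deterministic disturbance act together. The estimate is randomized when the data are far from consistent, and deterministic filters come arbitrarily close. These results follow from a theorem on driftless systems on closed manifolds, with the embedded state as output and process disturbances in every tangent direction. The optimal gain $\gamma_{*}$ is determined by a ratio of variances, and a level $\gamma$ is compatible with optimal small-noise accuracy if and only if $\gamma\geq\max\{\gamma_{*},\gamma_{K}\}$, where $\gamma_{K}$ is the gain of the linearized Kalman filter. For the output error, a topological argument gives $\gamma_{*}=\gamma_{K}=\sqrt{2}$ on every closed manifold. On the real line, the two numbers are $1$ and $\sqrt{2}$.
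\end{abstract}

\section{Introduction}

Attitude filters are designed against two different criteria. The Multiplicative Extended Kalman Filter (MEKF) aims at a small mean square error under white noise \cite{crassidis}. Nonlinear $H_{\infty}$ filters aim at a small energy gain from arbitrary disturbances to the estimation error \cite{markley,krener,berman}. The general solution of the second problem involves an infinite-dimensional information state \cite{james}, so practical designs usually rest on local approximations.

For linear systems the two criteria conflict, and mixed $H_{2}/H_{\infty}$ theory studies the compromise \cite{bernstein,zhou,malik}. The conflict appears already for $\dot{x}=\delta$, $y=x+\varepsilon$. The filter $\tau\dot{\hat{x}}=y-\hat{x}$ has gain $\sqrt{1+\tau^{2}}$ and, under unit white noises, error variance $\frac{1}{2}(\tau+1/\tau)$. The Kalman choice $\tau=1$ has gain $\sqrt{2}$. As the gain approaches its optimal value $1$, the variance diverges.

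On the Special Orthogonal Group $SO(3)$, Lavoie et al.\ \cite{lavoie} and Aslam and Haydar \cite{aslam} have proposed $H_{\infty}$ variants of the invariant and multiplicative Kalman filters. The analysis in \cite{aslam} is confined to errors below $\pi/2$ radians and uses a small-error approximation of the filter gain. That paper names mixed $H_{2}/H_{\infty}$ filtering on $SO(3)$, and a treatment based on the chordal metric, as goals for further work. Berkane and Tayebi \cite{berkane} establish an inverse-optimal attenuation property of complementary filters with respect to gyro disturbances. Minimum energy filters have been obtained to second order \cite{zamani} and, for a cost posed in embedding coordinates, globally \cite{vangoor}. None of these works determines what a global worst-case guarantee costs in mean square error.

The main contribution of this paper is to show that, at small noise, it costs nothing. Consider the model of \cite{aslam}, which has no gyro bias, with fixed non-collinear reference directions. Let $g$ scale the gyro error, and let $s_{1}\leq s_{2}\leq s_{3}$ be the eigenvalues of the information matrix of the vector sensors. We prove that no filter has a global gain below $\sqrt{2/s_{1}}$ for the chordal error. We then construct a randomized finite-dimensional filter which has exactly this gain. Its steady-state mean square error at noise amplitude $\sigma$ is $\sigma^{2}g\sum_{i}s_{i}^{-1/2}+o(\sigma^{2})$, which is optimal to leading order. The linearized problem has a trade-off at every level between $\sqrt{1/s_{1}}$ and $\sqrt{2/s_{1}}$, and precisely these levels turn out to be globally unattainable.

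The phenomenon is not specific to $SO(3)$. For driftless systems on a closed manifold, with the embedded state as output and process disturbances in every tangent direction, we determine the optimal gain and all levels compatible with optimal small-noise accuracy (Theorem \ref{thm:main}). For the output error, topology forces the optimal gain to equal that of the Kalman filter (Theorem \ref{thm:top}).

Several ingredients are borrowed. Filtering in the ambient space and then projecting is a standard route to global convergence \cite{batista}, and scheduling a Kalman gain on an auxiliary global estimate is the idea of \cite{johansen}. Local and global observers are united in \cite{astolfi} to obtain global convergence. Here the junction must also preserve a gain bound in which neither component has any margin. Worst-case bounds for Kalman filters appear in \cite{hassibi}, and the small-noise efficiency of extended Kalman filters is classical \cite{picard}. The topological step uses the critical point theory of distance functions \cite{grove}.

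Section \ref{sec:problem} poses the mixed problem and states the general results. Section \ref{sec:derivation} derives the filter and its dissipation inequality, and Section \ref{sec:noise} treats white noise. Section \ref{sec:attitude} specializes the results to attitude estimation, and Section \ref{sec:conclusion} reviews their limitations.

\subsection{Notation}

For $a\in\mathbb{R}^{3}$, the matrix $a^{\times}$ satisfies $a^{\times}b=a\times b$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^{q}$ norm of a random variable is $\|\cdot\|_{q}$. A \emph{closed manifold} $M\subset\Rn$ is a smooth compact submanifold of positive dimension without boundary. We write $\Pi(x)$ for the orthogonal projector onto $T_{x}M$, $d(b)$ for the distance from $b$ to $M$, and $\pr(b)$ for a point of $M$ nearest to $b$. Near $M$, the map $\pr$ is single-valued and smooth, with derivative $\Pi(x)$ at $x\in M$. For a probability measure $\mu$ with mean $b$, we put $\Var\mu=\int|x-b|^{2}d\mu$. The letters $C$ and $c$ denote positive constants which may change from line to line.

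\section{Problem Formulation}\label{sec:problem}

We add white noise of amplitude $\sigma\in[0,1]$ to the model of \cite{aslam}:
\begin{equation}
\begin{split}
dR&=R\circ\bigl((\omega+g\delta)\,dt+g\sigma\,dB\bigr)^{\times},\\
dY_{i}&=(R^{\top}r_{i}+k_{i}\varepsilon_{i})\,dt+k_{i}\sigma\,dW_{i},\qquad i=1,\ldots,p.
\end{split}\label{eq:attitude}
\end{equation}
Here $\circ$ denotes the Stratonovich differential, and $B,W_{i}$ are independent standard Wiener processes. The rate $\omega$ is known, deterministic and locally integrable, and $g,k_{i}>0$. The directions $r_{i}$ are constant, and at least two are non-collinear.

Let $\dot{\Phi}=\Phi\omega^{\times}$ with $\Phi(0)=I$, and stack the vectors $x_{i}=k_{i}^{-1}\Phi R^{\top}r_{i}$. Multiply $\delta,\varepsilon_{i},dB,dW_{i}$ by $\Phi$, which preserves norms and Wiener laws, and multiply $dY_{i}$ by $k_{i}^{-1}\Phi$. The model becomes
\begin{equation}
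dx=G(x)\circ(\delta\,dt+\sigma\,dB),\qquad dY=(x+\varepsilon)\,dt+\sigma\,dW,\qquad x\in M,\label{eq:system}
\end{equation}
where
\begin{equation}
M=\bigl\{(k_{i}^{-1}Q^{\top}r_{i})_{i=1}^{p}:Q\in SO(3)\bigr\},\qquad G(x)\delta=g\,(x_{i}\times\delta)_{i=1}^{p}.\label{eq:embedding}
\end{equation}

We study \eqref{eq:system} for any closed manifold $M\subset\Rn$ and any smooth matrix function $G$ whose range at $x$ is $T_{x}M$. The disturbance $w=(\delta,\varepsilon)$ is an arbitrary deterministic, locally square integrable function. When $\sigma=0$, we write $y=\dot{Y}$.

The loss is $\ell=\varrho^{2}$, where $\varrho$ is a continuous metric on $M$. We assume that, uniformly on $M\times M$,
\begin{equation}
\ell(x,z)=(x-z)^{\top}D(x)(x-z)+O(|x-z|^{3}),\label{eq:loss}
\end{equation}
where $D=\Pi D\Pi$ is smooth, symmetric, and positive definite on $T_{x}M$. It follows that $c|x-z|\leq\varrho(x,z)\leq C|x-z|$. It also follows that, for all $x\in M$ and all $b$ near $M$,
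\begin{equation}
\ell(x,\pr b)=(x-b)^{\top}D(x)(x-b)+O(|x-b|^{3}).\label{eq:expansion}
\end{equation}

A \emph{filter} is a measurable causal map from an initial guess $\bar{x}\in M$ and the record $Y$ to probability measures $\hat{\nu}_{t}$ on $M$. The estimate $\hat{x}_{t}$ is drawn from $\hat{\nu}_{t}$, and the loss incurred is $\ell_{t}=\int\ell(x_{t},z)\,\hat{\nu}_{t}(dz)$. The filter is \emph{deterministic} if every $\hat{\nu}_{t}$ is a point mass. It \emph{has gain} $\gamma$ if, for $\sigma=0$, there is a constant $C$ such that
\begin{equation}
\int_{0}^{T}\ell_{t}\,dt\leq\gamma^{2}\int_{0}^{T}|w|^{2}dt+C\qquad\text{for all }T,\ x_{0},\ \bar{x},\ w.\label{eq:gain}
\end{equation}

The steady-state Kalman filter for the linearization of \eqref{eq:system} at $x$ has gain matrix $P(x)=(GG^{\top})^{1/2}$ and error covariance $\sigma^{2}P(x)$. Its mean loss is $\sigma^{2}j(x)$, where
\[
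j(x)=\tr\bigl[D(x)P(x)\bigr].
\]
In the spirit of \cite{zhou}, the mixed criterion lets noise and disturbances act together:
\begin{equation}
\E\int_{0}^{T}\ell_{t}\,dt\leq(\gamma^{2}+\eta)\int_{0}^{T}|w|^{2}dt+\sigma^{2}\int_{0}^{T}\bigl(\E j(x_{t})+\eta\bigr)dt+C\bigl(|x_{0}-\bar{x}|^{2}+\sigma^{2}\bigr).\label{eq:mixed}
\end{equation}
A level $\gamma\geq0$ is \emph{compatible with Kalman accuracy} if, for every $\eta>0$, there are $C$ and $\sigma_{0}>0$ with the following property: for each $\sigma\in[0,\sigma_{0}]$, some filter satisfies \eqref{eq:mixed} for all $T,x_{0},\bar{x},w$.

Two numbers govern the problem:
\begin{equation}
\gamma_{*}^{2}=\sup_{\mu}\frac{\min_{z\in M}\int\ell(x,z)\,\mu(dx)}{\Var\mu},\qquad\gamma_{K}^{2}=2\max_{x\in M}\|D(x)\|.\label{eq:levels}
\end{equation}
The supremum runs over probability measures on $M$ other than point masses. It is finite, since the numerator is at most $\iint\ell\,d\mu\,d\mu\leq C\Var\mu$. The number $\gamma_{K}$ is the largest $H_{\infty}$ norm of the linearized Kalman filters.

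\begin{thm}\label{thm:main}
Under the above assumptions on $M$, $G$ and $\ell$, the following hold.
\begin{enumerate}
\item[(a)] The infimum of the gains of all filters is $\gamma_{*}$.
\item[(b)] For every $\eta>0$ there are $t_{1},\sigma_{0}>0$ such that, when $w=0$ and $\sigma\leq\sigma_{0}$, every filter satisfies $\E\ell_{t}\geq\sigma^{2}(\E j(x_{t})-\eta)$ for all $t\geq t_{1}$.
\item[(c)] A level $\gamma$ is compatible with Kalman accuracy if and only if $\gamma\geq\max\{\gamma_{*},\gamma_{K}\}$.
\item[(d)] Let $\gamma\geq\gamma_{K}$. Suppose that $\gamma>\gamma_{*}$, or that $\ell(x,z)\leq\frac{1}{2}\gamma_{K}^{2}|x-z|^{2}$ on $M\times M$. Then there is a randomized time-invariant filter with $2n$ states which, for $\sigma=0$, satisfies
\begin{equation}
\int_{0}^{T}\ell_{t}\,dt\leq\gamma^{2}\int_{0}^{T}|w|^{2}dt+C|x_{0}-\bar{x}|^{2}\qquad\text{for all }T,\ x_{0},\ \bar{x},\ w.\label{eq:exact}
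\end{equation}
The same filter satisfies \eqref{eq:mixed} for every $\eta>0$ and all $\sigma\leq\sigma_{0}(\eta)$.
\end{enumerate}
Statements (a) and (c) remain true if only deterministic filters are allowed.
\end{thm}

Thus worst-case optimality costs no small-noise accuracy exactly when $\gamma_{*}\geq\gamma_{K}$. For the output error this is always the case.

\begin{thm}\label{thm:top}
If $\ell(x,z)=|x-z|^{2}$, then $\gamma_{*}=\gamma_{K}=\sqrt{2}$ on every closed manifold. In particular, the filter of Theorem \ref{thm:main}(d) attains the optimal gain exactly.
\end{thm}

\section{Filter Derivation}\label{sec:derivation}

In this section $\sigma=0$. We first identify the worst-case disturbances. We then construct a fast filter which withstands them, blend it with a filter of Kalman type, and exhibit a storage function for the blend. Here and in Section \ref{sec:noise}, the loss is scaled so that $\max\|D\|=1$. Hence $D\leq I$ and $\gamma_{K}^{2}=2$.

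\subsection{Worst-case Disturbances}\label{sec:worst}

Let $\mu$ be a probability measure on $M$ with mean $b$. Fix $\bar{x}$, draw $x_{0}$ from $\mu$, and take $\delta=0$ and $\varepsilon=b-x_{0}$. Then $y\equiv b$, so the estimate does not depend on $x_{0}$. Averaging \eqref{eq:gain} over $x_{0}$ gives
\[
T\min_{z\in M}\int\ell(x,z)\,\mu(dx)\leq\gamma^{2}T\Var\mu+C.
\]
Letting $T\to\infty$, we conclude that every gain is at least $\gamma_{*}$.

For the output error, we have
\begin{equation}
\min_{z\in M}\int|x-z|^{2}\mu(dx)=\Var\mu+d(b)^{2}\leq2\Var\mu.\label{eq:frechet}
\end{equation}
Equality holds when $\mu$ is carried by the set $\mathcal{N}(b)$ of points of $M$ nearest to $b$. Since $D=\Pi$ for this loss, the equalities in Theorem \ref{thm:top} follow from the next lemma. Its proof is the standard flow argument for distance functions \cite{grove}.

\begin{lem}
Some point $b\notin M$ lies in the convex hull of $\mathcal{N}(b)$.
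\end{lem}

\begin{proof}
Suppose not. For each $b\notin M$, there is then a unit vector $e$ with $e^{\top}(z-b)>0$ for all $z\in\mathcal{N}(b)$. Limits of nearest points are nearest points, so the same $e$ works near $b$. A partition of unity yields a smooth vector field $X$ on $\Rn\setminus M$ such that $|X|\leq1$ and $X(b)^{\top}(z-b)>0$ for all $z\in\mathcal{N}(b)$.

Along the flow of $X$, the upper right derivative of $d$ is at most $-X(b)^{\top}(z-b)/d(b)$ for any $z\in\mathcal{N}(b)$. By compactness, this is bounded above by a negative constant on each shell $\{r\leq d\leq r'\}$ with $r>0$. Fix $r$ so small that $\pr$ is continuous on $\{d\leq r\}$. Every trajectory starting outside this set reaches it in finite time. The hitting time is continuous in the initial point, because $d$ is strictly decreasing along trajectories.

Stopping the flow at that time and applying $\pr$ retracts $\Rn$ onto $M$, so $M$ is contractible. This is impossible, since a closed manifold has nonzero top-dimensional homology with coefficients in $\mathbb{Z}_{2}$.
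\end{proof}

\begin{rem}
The inequality $\gamma_{*}\geq\gamma_{K}$ depends on large errors being penalized. For $\varrho=\min\{|x-z|,\epsilon\}$ with $\epsilon$ small, the choice $z=\pr(b)$ in \eqref{eq:levels} gives $\gamma_{*}\leq1+C\epsilon$, while $\gamma_{K}=\sqrt{2}$. By Theorem \ref{thm:main}(c), there is then a trade-off which no nonlinear filter avoids.
\end{rem}

\subsection{Worst-case Filter}

Consider the low-pass filter $\tau\dot{m}=y-m$ in $\Rn$. Put $\bar{G}=\max\|G\|$, take $0<\tau\leq1/(2\bar{G})$, and define
\begin{equation}
L(x,m)=|x-m|^{2}-\tau^{2}|G(x)^{\top}(x-m)|^{2}\geq\tfrac{3}{4}|x-m|^{2}.\label{eq:L}
\end{equation}
The error $u=x-m$ satisfies $\dot{u}=G\delta-(u+\varepsilon)/\tau$. Completing squares, we obtain
\begin{equation}
\frac{d}{dt}\,\tau|u|^{2}=|w|^{2}-L(x,m)-|\delta-\tau G^{\top}u|^{2}-|\varepsilon+u|^{2}.\label{eq:squares}
\end{equation}
It remains to convert $m$ into an estimate on $M$ whose loss is at most $\gamma^{2}L$.

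\begin{lem}\label{lem:round}
Suppose that $\gamma>\gamma_{*}$, or that $\gamma^{2}\geq2$ and $\ell(x,z)\leq|x-z|^{2}$. If $\tau$ is small enough, there are $c>0$ and probability measures $\nu_{m}$ on $M$, Borel in $m\in\Rn$, such that
\begin{align}
\int\ell(x,z)\,\nu_{m}(dz)&\leq\gamma^{2}L(x,m)&&(x\in M,\ m\in\Rn),\label{eq:R1}\\
\ell(x,z)&\leq(1-c)\gamma^{2}L(x,z)&&(x,z\in M).\label{eq:R2}
\end{align}
\end{lem}

\begin{proof}
A zero-sum game with a continuous payoff on compact metric spaces has a value and optimal mixed strategies \cite{fan}. Apply this to the payoff $\ell(x,z)-\gamma^{2}L(x,m)$. A measure satisfying \eqref{eq:R1} exists for a given $m$ provided that
\begin{equation}
\min_{z\in M}\int\ell(x,z)\,\mu(dx)\leq\gamma^{2}\int L(x,m)\,\mu(dx)\qquad\text{for every }\mu.\label{eq:dual}
\end{equation}
The pairs $(m,\nu)$ satisfying \eqref{eq:R1} then form a closed set with nonempty compact fibers, so a Borel selection exists.

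Suppose first that $\gamma>\gamma_{*}$, and choose $\tau$ with $\gamma^{2}(1-\tau^{2}\bar{G}^{2})>\gamma_{*}^{2}$. Then \eqref{eq:dual} follows from \eqref{eq:levels} and $\int|x-m|^{2}d\mu\geq\Var\mu$. The same argument with $\tau=0$, $\gamma=\gamma_{*}$ and $m=z\in M$ gives a measure $\nu$ with $\int\ell(x,\cdot)\,d\nu\leq\gamma_{*}^{2}|x-z|^{2}$ for all $x$. Taking $x=z$ shows that $\nu$ is the point mass at $z$. Hence $\ell(x,z)\leq\gamma_{*}^{2}|x-z|^{2}$, which implies \eqref{eq:R2}.

In the second case, \eqref{eq:R2} follows from \eqref{eq:L}. To prove \eqref{eq:dual}, let $b$ be the mean of $\mu$. Let $\kappa$ bound the acceleration in $\Rn$ of the unit-speed geodesics of $M$, and put $C_{M}=1+\kappa\operatorname{diam}M$. Along such a geodesic, the function $|\cdot-b|^{2}$ has second derivative at most $2C_{M}$ and never falls below $d(b)^{2}$. Following the geodesic which leaves $x$ in the direction of steepest descent, we find
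\[
|\Pi(x)(x-b)|^{2}\leq C_{M}\bigl(|x-b|^{2}-d(b)^{2}\bigr).
\]
Choose $\tau$ with $4\tau^{2}\bar{G}^{2}C_{M}\leq1$. Since $G^{\top}=G^{\top}\Pi$,
\[
2\tau^{2}|G^{\top}(x-m)|^{2}\leq4\tau^{2}\bar{G}^{2}\bigl(|\Pi(x)(x-b)|^{2}+|b-m|^{2}\bigr)\leq|x-b|^{2}-d(b)^{2}+|b-m|^{2}.
\]
Using $\int|x-m|^{2}d\mu=\Var\mu+|b-m|^{2}$, we obtain $2\int L\,d\mu\geq\Var\mu+d(b)^{2}$. Together with \eqref{eq:frechet}, this gives \eqref{eq:dual}.
\end{proof}

By \eqref{eq:squares} and \eqref{eq:R1}, the filter $\hat{\nu}_{t}=\nu_{m(t)}$ has gain $\gamma$. This proves Theorem \ref{thm:main}(a). The filter is too fast, however, to have Kalman accuracy.

\subsection{Filter Gain and Blending}

From now on, $\gamma$ satisfies the hypotheses of Theorem \ref{thm:main}(d), and $\tau,\nu_{m}$ are given by Lemma \ref{lem:round}. In particular,
\begin{equation}
\gamma^{2}L(x,m)\geq\tfrac{3}{2}|x-m|^{2}.\label{eq:margin}
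\end{equation}
On $M$, define the gain
\[
K=(GG^{\top}+I-\Pi)^{1/2}=P+I-\Pi.
\]
Extend it to a smooth symmetric positive definite matrix function on $\Rn$ which equals $I$ outside a compact set. For parameters $\alpha\in(0,1]$ and $0<r_{0}\leq d_{0}$, put $\chi(r)=\min\{1,(r/r_{0})^{\alpha}\}$. The proposed filter is
\begin{equation}
\begin{gathered}
\tau\,dm=dY-m\,dt,\qquad d\xi=K(m)(dY-\xi\,dt),\qquad m(0)=\xi(0)=\bar{x},\\
\zeta=\xi+\chi(|m-\xi|)\,(m-\xi),\\
\hat{x}=\pr(\zeta)\ \text{ if }d(m)\leq d_{0},\qquad\hat{x}\sim\nu_{m}\ \text{ if }d(m)>d_{0}.
\end{gathered}\label{eq:filter}
\end{equation}
For $\sigma>0$, the equations are read in the It\^{o} sense. Note that $|\zeta-m|\leq r_{0}$, and that $\zeta=m$ whenever $|m-\xi|\geq r_{0}$.

We fix $d_{0}$ so small that $\pr$ is smooth on $\{d\leq2d_{0}\}$ and, for some $c_{0}>0$,
\begin{equation}
\ell(x,\pr b)\leq(1-c_{0})\gamma^{2}L(x,b)\qquad(x\in M,\ d(b)\leq2d_{0}).\label{eq:tube}
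\end{equation}
To see that this is possible, distinguish two cases. If $|x-b|\leq\sqrt{d_{0}}$, then \eqref{eq:tube} follows from \eqref{eq:expansion} and \eqref{eq:margin}. Otherwise $|b-\pr b|\leq2\sqrt{d_{0}}\,|x-b|$. Then $L(x,\pr b)=(1+O(\sqrt{d_{0}}))L(x,b)$, and \eqref{eq:R2} applies.

\subsection{Storage Function}

Let $v=x-\xi$ and $N=|u|^{2}+|v|^{2}$. Since $\dot{v}=G\delta-K(m)(v+\varepsilon)$ and $cI\leq K\leq CI$, there is $a>0$ such that
\begin{equation}
\dot{N}\leq-aN+C|w|^{2},\qquad|\dot{N}|\leq C(N+|w|^{2}).\label{eq:N}
\end{equation}
We introduce a threshold $n_{0}\in(0,d_{0}^{2}/2]$ and require $r_{0}\leq\sqrt{n_{0}}/10$. Until $\alpha$, $n_{0}$ and $r_{0}$ are chosen below, no constant depends on them. Differential inequalities hold almost everywhere.

\emph{The Kalman component.} Let $V_{0}=v^{\top}K(x)^{-1}v$. We have $\|K(x)^{-1}G(x)\|\leq1$, $K(x)^{-1}K(m)=I+O(|u|)$, and $\frac{d}{dt}K(x)^{-1}=O(|\delta|)$. Therefore
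\begin{align}
\dot{V}_{0}&\leq2|v||\delta|+2|v||\varepsilon|-2|v|^{2}+C\sqrt{N}(N+|w|^{2})\nonumber\\
&\leq\gamma^{2}|w|^{2}-|v|^{2}+C\sqrt{N}(N+|w|^{2}),\label{eq:V0}
\end{align}
where the last step uses $\gamma^{2}\geq2$.

\emph{The worst-case component.} By \eqref{eq:squares} and \eqref{eq:margin},
\[
\frac{d}{dt}\,\gamma^{2}\tau|u|^{2}\leq\gamma^{2}|w|^{2}-|u|^{2}-c(|u|^{2}+|w|^{2}),
\]
because $\frac{1}{2}|u|^{2}$ and the two completed squares together control $|u|^{2}+|w|^{2}$. Put
\[
V_{1}=\gamma^{2}\tau|u|^{2}+c_{1}\min\{N,n_{0}\}.
\]
For $c_{1}>0$ small, \eqref{eq:N} and \eqref{eq:squares} give a constant $c_{2}>0$ such that
\begin{align}
\dot{V}_{1}&\leq\gamma^{2}|w|^{2}-|u|^{2}-c_{2}(N+|w|^{2})&&\text{if }N<n_{0},\label{eq:V1small}\\
\dot{V}_{1}&\leq\gamma^{2}|w|^{2}-\gamma^{2}L(x,m)&&\text{if }N\geq n_{0}.\label{eq:V1large}
\end{align}

\emph{The blend.} The filter evaluates $\chi$ at the observed disagreement $|m-\xi|=|u-v|$. The storage function evaluates it at the size of the true error:
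\[
V=(1-\psi)V_{0}+\psi V_{1},\qquad\psi=\chi(\sqrt{2N}).
\]
This function is locally Lipschitz, and $0\leq V\leq CN$. Where $N=0$, both $\dot{V}$ and $\ell_{t}$ vanish almost everywhere. Elsewhere $|\dot{\psi}|\leq\alpha\psi|\dot{N}|/(2N)$, so that
\begin{equation}
|\dot{\psi}\,(V_{1}-V_{0})|\leq C\alpha\psi(N+|w|^{2}).\label{eq:psi}
\end{equation}

Suppose that $0<N<n_{0}$, and write $\chi$ for $\chi(|u-v|)$. Then $d(m)\leq|u|\leq d_{0}$, so $\hat{x}=\pr(\zeta)$, and $x-\zeta=(1-\chi)v+\chi u$. By \eqref{eq:expansion} and convexity,
\[
\ell_{t}\leq(1-\chi)|v|^{2}+\chi|u|^{2}+CN^{3/2}.
\]
We may replace $\chi$ by $\psi$ at small cost, because the weights differ appreciably only when $u$ and $v$ nearly agree. Indeed, let $\theta=|u-v|/\sqrt{2N}\in[0,1]$. Then $\theta^{\alpha}\psi\leq\chi\leq\psi$ and $\bigl||v|^{2}-|u|^{2}\bigr|\leq2\theta N$. Hence
\[
(\psi-\chi)(|v|^{2}-|u|^{2})\leq2\psi N\theta(1-\theta^{\alpha})\leq2\alpha\psi N\,\theta\log(1/\theta)\leq\alpha\psi N.
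\]
Combining these bounds with \eqref{eq:V0}, \eqref{eq:V1small} and \eqref{eq:psi}, we obtain, for some constant $C_{1}$,
\begin{equation}
\dot{V}+\ell_{t}-\gamma^{2}|w|^{2}\leq\bigl(-c_{2}\psi+C_{1}\alpha\psi+C_{1}\sqrt{N}\bigr)(N+|w|^{2}).\label{eq:key}
\end{equation}
Choose $\alpha$ and $n_{0}$ with $C_{1}\alpha\leq c_{2}/2$ and $C_{1}\sqrt{n_{0}}\leq c_{2}/2$. Since $\alpha\leq1$, we have $\psi\geq\min\{1,\sqrt{2N}/r_{0}\}\geq\sqrt{N/n_{0}}$. The right-hand side of \eqref{eq:key} is therefore nonpositive.

Suppose next that $N\geq n_{0}$. Then $\psi=1$ near the current state, so \eqref{eq:V1large} holds for $V$. We claim that
\begin{equation}
\ell_{t}\leq\gamma^{2}L(x,m).\label{eq:large}
\end{equation}
If $d(m)>d_{0}$, this is \eqref{eq:R1}. If $d(m)\leq d_{0}$ and $|u-v|\geq r_{0}$, then $\zeta=m$ and \eqref{eq:tube} applies. In the remaining case $|u-v|<r_{0}$, which forces $|u|\geq\sqrt{n_{0}}/2$. Hence $L(x,\zeta)\leq(1+Cr_{0}/\sqrt{n_{0}})L(x,m)$. We choose $r_{0}$ so small that $Cr_{0}/\sqrt{n_{0}}\leq c_{0}$, and \eqref{eq:large} again follows from \eqref{eq:tube}. All parameters are now fixed.

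The loss of \eqref{eq:filter} may be a discontinuous function of the state, so we record a continuous majorant. Let $\Lambda=\ell(x,\pr\zeta)$ for $N\leq n_{0}$ and $\Lambda=\gamma^{2}L(x,m)$ for $N\geq2n_{0}$. In between, interpolate these two expressions linearly in $N$. By \eqref{eq:large}, $\ell_{t}\leq\Lambda\leq\gamma^{2}L$ when $N\geq n_{0}$. Moreover, $\Lambda\leq CN$ everywhere, and $x-\zeta=v+O(N^{(1+\alpha)/2})$. With \eqref{eq:expansion}, the derivation can be summarized as follows.

\begin{prop}\label{prop:diss}
There are continuous functions $V$ and $\Lambda$ of $(x,m,\xi)\in M\times\mathbb{R}^{2n}$ such that
\begin{equation}
0\leq V\leq CN,\qquad\ell_{t}\leq\Lambda,\qquad|\Lambda-v^{\top}D(x)v|\leq CN^{1+\alpha/2}.\label{eq:Lambda}
\end{equation}
For $\sigma=0$, every solution of \eqref{eq:system} and \eqref{eq:filter}, from any initial state, satisfies the dissipation inequality
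\begin{equation}
\dot{V}\leq\gamma^{2}|w|^{2}-\Lambda.\label{eq:diss}
\end{equation}
\end{prop}

Integrating \eqref{eq:diss} proves \eqref{eq:exact}.

\section{Stochastic Performance}\label{sec:noise}

\subsection{Upper Bound}

We now prove \eqref{eq:mixed} for the filter \eqref{eq:filter}. The noise coefficients of $u$ and $v$ are $O(\sigma)$, and the Stratonovich correction is $O(\sigma^{2})$. After decreasing $a$, It\^{o}'s formula gives $\frac{d}{dt}\E N^{2}\leq-2a\E N^{2}+C(|w|^{2}+\sigma^{2})\E N$. Consequently,
\begin{equation}
\|N(t)\|_{2}\leq C\bigl(\mathcal{E}(t)+\sigma^{2}\bigr),\qquad\mathcal{E}(t)=e^{-at}N(0)+\int_{0}^{t}e^{-a(t-t')}|w(t')|^{2}dt'.\label{eq:moment}
\end{equation}

Fix $T_{1}\geq1$, and let $J$ be an interval of length at most $T_{1}$ with left endpoint $t_{0}$. A superscript $0$ denotes the noise-free solution on $J$ which starts from the actual state at $t_{0}$ and is driven by the same $w$. Put $h^{2}=\mathcal{E}(t_{0})+\int_{J}|w|^{2}dt$.

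\begin{lem}\label{lem:block}
For every $T_{1}\geq1$ and $\rho>0$, there is $\sigma_{0}>0$, independent of $J,w,x_{0},\bar{x}$, such that for $\sigma\leq\sigma_{0}$,
\[
\E\int_{J}\ell_{t}\,dt\leq\E\int_{J}\bigl(\Lambda^{0}+\sigma^{2}j(x_{t})\bigr)dt+\rho\,(h^{2}+\sigma^{2}).
\]
\end{lem}

\begin{proof}
Constants may depend on $T_{1}$. Let $H\geq1$. We treat three ranges of $h$.

\emph{Large disturbances, $h\geq H$.} The loss is bounded, so the left-hand side is at most $CH^{-2}h^{2}$.

\emph{Intermediate disturbances, $1/H\leq h\leq H$.} By \eqref{eq:moment}, the state at $t_{0}$ is bounded in probability. Also $\int_{J}|w|\,dt\leq\sqrt{T_{1}}H$. Apply Gronwall's inequality successively to $x$, $m$ and $\xi$. It shows that the largest difference on $J$ between the noisy and noise-free solutions tends to zero in probability as $\sigma\to0$, uniformly over this range. Now $\Lambda$ is uniformly continuous on bounded sets, and $\ell_{t}\leq\min\{\Lambda,C\}$. Hence $\E\int_{J}(\ell_{t}-\Lambda^{0})_{+}dt\to0$ uniformly, and this quantity is at most $\rho H^{-2}\leq\rho h^{2}$ for small $\sigma$.

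\emph{Small disturbances, $h\leq1/H$.} Put $s=h+\sigma$ and $x_{*}=x(t_{0})$, and let a subscript $*$ denote evaluation at $x_{*}$. By \eqref{eq:system}, \eqref{eq:N} and \eqref{eq:moment}, the variables $x-x_{*}$, $u$, $v$ and their noise-free versions have $L^{4}$ norms at most $Cs$ on $J$. Define
\[
d\lambda=-K_{*}\lambda\,dt+G_{*}dB-K_{*}dW,\qquad\lambda(t_{0})=0.
\]
The remainder $f=v-v^{0}-\sigma\lambda$ starts from zero and satisfies
\begin{align*}
df={}&\bigl[-K_{*}f+(G(x)-G(x^{0}))\delta-(K(m)-K_{*})(v+\varepsilon)+(K(m^{0})-K_{*})(v^{0}+\varepsilon)\bigr]dt\\
&+O(\sigma^{2})\,dt+\sigma(G(x)-G_{*})\,dB-\sigma(K(m)-K_{*})\,dW.
\end{align*}
Since $w$ is deterministic and $\int_{J}|w|\,dt\leq Cs$, we obtain $\|f\|_{2}\leq Cs^{2}$ on $J$. By \eqref{eq:Lambda},
\begin{align*}
\E\Lambda&=\E\,(v^{0}+\sigma\lambda)^{\top}D_{*}(v^{0}+\sigma\lambda)+O(s^{2+\alpha}),\\
\E\Lambda^{0}&=\E\,(v^{0})^{\top}D_{*}v^{0}+O(s^{2+\alpha}).
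\end{align*}
Given the past up to $t_{0}$, the path $v^{0}$ is deterministic and $\lambda$ has mean zero. The conditional covariance of $\Pi_{*}\lambda(t)$ is $P_{*}(I-e^{-2(t-t_{0})P_{*}})\leq P_{*}$. Since $|\E j(x_{*})-\E j(x_{t})|\leq Cs$, it follows that
\[
\E\ell_{t}\leq\E\Lambda^{0}+\sigma^{2}\E j(x_{t})+C(H^{-1}+\sigma)^{\alpha}(h^{2}+\sigma^{2}).
\]

The constants in the first and third ranges do not depend on $H$. The lemma follows by taking $H$ large and then $\sigma_{0}$ small.
\end{proof}

By Proposition \ref{prop:diss} and \eqref{eq:moment}, with $C$ independent of $T_{1}$,
\begin{equation}
\E\int_{J}\Lambda^{0}dt\leq\gamma^{2}\int_{J}|w|^{2}dt+C\bigl(\mathcal{E}(t_{0})+\sigma^{2}\bigr).\label{eq:restart}
\end{equation}
Cut $[0,T]$ at the points of a grid of spacing $T_{1}$ with a uniformly distributed offset. The sum of $\mathcal{E}(t_{0})+\sigma^{2}$ over the resulting intervals has average
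\[
N(0)+\sigma^{2}+\frac{1}{T_{1}}\int_{0}^{T}(\mathcal{E}+\sigma^{2})\,dt\leq C\bigl(N(0)+\sigma^{2}\bigr)+\frac{C}{T_{1}}\Bigl(\int_{0}^{T}|w|^{2}dt+\sigma^{2}T\Bigr).
\]
Sum Lemma \ref{lem:block} and \eqref{eq:restart} over the intervals, with $\rho\leq1$, and average over the offset. The result is \eqref{eq:mixed} with $\eta=\rho+C/T_{1}$, which can be made arbitrarily small. This proves Theorem \ref{thm:main}(d). Applying it at levels slightly above $\max\{\gamma_{*},\gamma_{K}\}$ proves sufficiency in (c).

\subsection{Lower Bounds}

Let $x_{0}=x_{*}$ be known to the filter. Take $w=\sigma\vartheta(t)(\delta_{1},\varepsilon_{1})$, where $\delta_{1},\varepsilon_{1}$ are unit vectors. The scalar $\vartheta$ is a stationary Ornstein--Uhlenbeck process with rate $\beta>0$ and variance $\upsilon\geq0$, independent of $B$ and $W$. The corresponding linear model is
\begin{equation}
d\lambda=G_{*}(\delta_{1}\vartheta\,dt+dB),\qquad\lambda(0)=0,\qquad dZ=(\lambda+\varepsilon_{1}\vartheta)\,dt+dW.\label{eq:linear}
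\end{equation}
Let $\Sigma_{t}$ be the conditional covariance of $\lambda(t)$ given $Z$ on $[0,t]$.

\begin{lem}\label{lem:local}
For fixed $t,\beta,\upsilon$, every filter satisfies $\sigma^{-2}\E\ell_{t}\geq\tr[D_{*}\Sigma_{t}]-o(1)$ as $\sigma\to0$, uniformly in the filter and in $x_{*}$.
\end{lem}

\begin{proof}
Put $\lambda^{\sigma}=(x-x_{*})/\sigma$. Since $\|x-x_{*}\|_{4}\leq C\sigma$ on $[0,t]$, we have $\|\lambda^{\sigma}-\lambda\|_{2}\leq C\sigma$ there. The record $Y$ is equivalent to the process $Z^{\sigma}$ given by $dZ^{\sigma}=(\lambda^{\sigma}+\varepsilon_{1}\vartheta)\,dt+dW$. Given $(B,\vartheta)$, both $Z^{\sigma}$ and $Z$ are Wiener processes with deterministic drifts. By the Cameron--Martin formula, the relative entropy between the laws of $(B,\vartheta,Z^{\sigma})$ and $(B,\vartheta,Z)$ is $\frac{1}{2}\E\int_{0}^{t}|\lambda^{\sigma}-\lambda|^{2}=O(\sigma^{2})$. By Pinsker's inequality, their total variation distance is $O(\sigma)$.

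Conditioning on the random draw of the filter, write $\hat{x}_{t}=x_{*}+\sigma f(Z^{\sigma})$. The function $F_{H}(b)=\min\{H,b^{\top}D_{*}b\}$ is bounded and Lipschitz. If $\ell(x_{t},\hat{x}_{t})\leq H\sigma^{2}$, then $|x_{t}-\hat{x}_{t}|\leq C_{H}\sigma$ and \eqref{eq:loss} applies. In either case,
\[
\sigma^{-2}\ell(x_{t},\hat{x}_{t})\geq F_{H}\bigl(\lambda^{\sigma}(t)-f(Z^{\sigma})\bigr)-C_{H}\bigl(\sigma+|x_{t}-x_{*}|\bigr).
\]
Hence $\sigma^{-2}\E\ell_{t}\geq\E F_{H}(\lambda(t)-f(Z))-C_{H}\sigma$.

Translating a symmetric convex set cannot increase its measure under a centered Gaussian law \cite{anderson}. Apply this to the sublevel sets of $F_{H}$, conditionally on $Z$. The last expectation is then at least $\E F_{H}(\Gamma)$, where $\Gamma$ is centered Gaussian with covariance $\Sigma_{t}$. As $H\to\infty$, this tends to $\tr[D_{*}\Sigma_{t}]$, uniformly in $x_{*}$.
\end{proof}

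For $\upsilon=0$, the Riccati equation $\dot{\Sigma}=P_{*}^{2}-\Sigma^{2}$ gives $\Sigma_{t}=P_{*}\tanh(tP_{*})$, which tends to $P_{*}$ uniformly in $x_{*}$. Choose $t_{1}$ large, and apply Lemma \ref{lem:local} on $[t-t_{1},t]$, conditionally on the past up to $t-t_{1}$. Since $\E j(x_{t-t_{1}})=\E j(x_{t})+O(\sigma)$, Theorem \ref{thm:main}(b) follows.

Suppose now that $\gamma$ is compatible with Kalman accuracy. The case $\sigma=0$ and Section \ref{sec:worst} give $\gamma\geq\gamma_{*}$. To show that $\gamma^{2}\geq2$, choose $x_{*}$ and a unit tangent vector $e$ with $e^{\top}D_{*}e=1$. Take $\varepsilon_{1}=-e$ and $\delta_{1}=G_{*}^{\top}K_{*}^{-1}e$, so that $|\delta_{1}|=1$ and $G_{*}\delta_{1}=P_{*}e$.

On $T_{x_{*}}M\times\mathbb{R}$, the model \eqref{eq:linear} for $(\lambda,\vartheta)$ is stabilizable and detectable. Thus $\Sigma_{t}$ converges to the leading block $\Sigma(\upsilon)$ of the stabilizing solution of its algebraic Riccati equation. Put $\bar{x}=x_{0}=x_{*}$ in \eqref{eq:mixed}, average over $\vartheta$, and divide by $\sigma^{2}T$. Let $\sigma\to0$, using Lemma \ref{lem:local} and Fatou's lemma. Then let $T\to\infty$, and finally $\eta\to0$. We obtain
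\begin{equation}
\tr[D_{*}\Sigma(\upsilon)]\leq\tr[D_{*}P_{*}]+2\gamma^{2}\upsilon.\label{eq:necessary}
\end{equation}

At $\upsilon=0$, the stabilizing solution is $\operatorname{diag}(P_{*},0)$, with closed-loop matrix
\[
\begin{bmatrix}-P_{*}&2P_{*}e\\0&-\beta\end{bmatrix}.
\]
This matrix is Hurwitz. By the implicit function theorem, the solution is differentiable at $\upsilon=0$, and its derivative solves the closed-loop Lyapunov equation with forcing $\operatorname{diag}(0,2\beta)$. In other words, $\Sigma'(0)$ is the stationary covariance of $\dot{v}=-P_{*}(v-2e\vartheta)$ when $\vartheta$ has unit variance. As $\beta\to0$, it tends to $4ee^{\top}$. Differentiating \eqref{eq:necessary} at $\upsilon=0$ therefore gives $4\leq2\gamma^{2}$. This proves Theorem \ref{thm:main}(c).

\subsection{Deterministic Filters}

Randomization can be replaced by time-sharing, as in the theory of relaxed controls. Let $0<\Delta\leq1$ and $J_{k}=[k\Delta,(k+1)\Delta)$. Given a filter $\hat{\nu}_{t}$, output $\bar{x}$ on $J_{0}$. On $J_{k+1}$, output a measurable path in $M$ whose occupation measure is $\int_{J_{k}}\hat{\nu}_{t}\,dt$. This defines a deterministic causal filter, whose loss we denote by $\ell'_{t}$.

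Let $o_{k}$ be the supremum of $\varrho(x_{t},x_{(k+1)\Delta})$ over $J_{k}\cup J_{k+1}$. The triangle and Minkowski inequalities, together with \eqref{eq:system}, give
\[
\Bigl(\int_{J_{k+1}}\ell'_{t}\,dt\Bigr)^{1/2}\leq\Bigl(\int_{J_{k}}\ell_{t}\,dt\Bigr)^{1/2}+2\sqrt{\Delta}\,o_{k},\qquad\E o_{k}^{2}\leq C\Delta\Bigl(\sigma^{2}+\int_{J_{k}\cup J_{k+1}}|w|^{2}dt\Bigr).
\]
By causality, we may set $w=0$ after time $T$. Squaring, summing, and adding the contribution of $J_{0}$, we find
\[
\E\int_{0}^{T}\ell'_{t}\,dt\leq(1+\sqrt{\Delta})\,\E\int_{0}^{T}\ell_{t}\,dt+C\sqrt{\Delta}\Bigl(\int_{0}^{T}|w|^{2}dt+\sigma^{2}(T+1)+|x_{0}-\bar{x}|^{2}\Bigr).
\]
Since $\Delta$ can be arbitrarily small, (a) and (c) hold for deterministic filters. The proofs of Theorems \ref{thm:main} and \ref{thm:top} are complete.

\section{Attitude Estimation Results}\label{sec:attitude}

We return to \eqref{eq:attitude}, with the loss in its natural scale. The information matrix
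\[
S=\sum_{i}k_{i}^{-2}\bigl(|r_{i}|^{2}I-r_{i}r_{i}^{\top}\bigr)
\]
has eigenvalues $0<s_{1}\leq s_{2}\leq s_{3}$. If $R\hat{R}^{\top}$ has unit axis $e$ and angle $\tilde{\theta}\in[0,\pi]$, the corresponding points of \eqref{eq:embedding} satisfy
\begin{equation}
|x-\hat{x}|^{2}=4\sin^{2}(\tilde{\theta}/2)\,e^{\top}Se.\label{eq:chord}
\end{equation}
In particular, $M$ is an embedded copy of $SO(3)$. The matrix $G^{\top}G$ is orthogonally similar to $g^{2}S$, so the nonzero eigenvalues of $P$ are $g\sqrt{s_{i}}$.

We consider two losses, both equal to $\tilde{\theta}^{2}$ to leading order. For each of them $G^{\top}DG=g^{2}I$, that is, $D=g^{2}P^{-2}$ on the tangent space. Hence
\begin{equation}
\gamma_{K}^{2}=\frac{2}{s_{1}},\qquad j\equiv g\sum_{i=1}^{3}s_{i}^{-1/2}.\label{eq:values}
\end{equation}
The number $\sigma^{2}j$ is the trace of the steady-state MEKF covariance $\sigma^{2}gS^{-1/2}$.

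To bound $\gamma_{*}$ from below, let $\mu$ give equal weight to the identity and to the half-turn about an eigenvector of $S$ for $s_{1}$. By \eqref{eq:chord}, $\Var\mu=s_{1}$.

\subsection{Case A: Chordal Error}

Let $\ell=\frac{1}{2}\|R-\hat{R}\|_{F}^{2}=4\sin^{2}(\tilde{\theta}/2)$, where $\|\cdot\|_{F}$ is the Frobenius norm. By \eqref{eq:chord}, $\ell\leq|x-\hat{x}|^{2}/s_{1}=\frac{1}{2}\gamma_{K}^{2}|x-\hat{x}|^{2}$. Thus Theorem \ref{thm:main}(d) applies at $\gamma=\gamma_{K}$.

In unit quaternions, $\ell=4(1-(q^{\top}\hat{q})^{2})$. The two atoms of $\mu$ have orthogonal quaternions, so every estimate has mean loss at least $2$ under $\mu$. Therefore $\gamma_{*}^{2}\geq2/s_{1}$, and we arrive at the following result.

\begin{thm}\label{thm:attitude}
Consider \eqref{eq:attitude} with constant reference directions, at least two of them non-collinear, and the chordal loss. For $\sigma=0$, the randomized filter \eqref{eq:filter} at level $\gamma^{2}=2/s_{1}$ satisfies
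\[
\int_{0}^{T}\ell_{t}\,dt\leq\frac{2}{s_{1}}\int_{0}^{T}\Bigl(|\delta|^{2}+\sum_{i}|\varepsilon_{i}|^{2}\Bigr)dt+C\|R_{0}-\hat{R}_{0}\|_{F}^{2}
\]
for all $T$, all rates $\omega$, all initial errors and all disturbances. No filter has a gain below $\sqrt{2/s_{1}}$. For every $\eta>0$ and all sufficiently small $\sigma$, the same filter satisfies \eqref{eq:mixed} with $j=g\sum_{i}s_{i}^{-1/2}$. When $w=0$, no filter has a long-run mean square error below $\sigma^{2}j-o(\sigma^{2})$.
\end{thm}

\begin{rem}
On $SO(3)$, evaluating $\pr$ amounts to solving Wahba's problem. The left-hand side of \eqref{eq:R1} depends on $\nu_{m}$ only through the $4\times4$ matrix $\int\hat{q}\hat{q}^{\top}d\nu_{m}$, and it does so affinely. Thus $\nu_{m}$ solves a convex feasibility problem in nine variables, and it may be supported on the four rotations given by the eigenvectors of that matrix.
\end{rem}

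\begin{rem}
The filter of \cite{aslam}, with $\gamma^{2}>1/s_{1}$, has steady-state gain $g(S-\gamma^{-2}I)^{-1/2}$ in the reference frame. Its linearized error variance about the $i$-th principal axis exceeds the Kalman value by the factor $\frac{1}{2}(\tau_{i}+1/\tau_{i})$, where $\tau_{i}=(1-\gamma^{-2}/s_{i})^{1/2}$. Moreover, its innovation term, which is also that of the MEKF, vanishes when the error is a half-turn about a principal axis of $S$. Neither filter therefore has a finite global gain for the chordal error. The penalty $\sin^{2}\tilde{\theta}$ used in \cite{aslam} is at most the chordal loss, so the upper bounds of Theorem \ref{thm:attitude} hold for it as well.
\end{rem}

\subsection{Case B: Angular Error}

Let $\ell=\tilde{\theta}^{2}$. The angles from any estimate to the two atoms of $\mu$ sum to at least $\pi$. Consequently,
\[
\gamma_{*}^{2}\geq\frac{\pi^{2}}{4s_{1}}>\gamma_{K}^{2}.
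\]
By Theorem \ref{thm:main}(c), every attainable level is compatible with Kalman accuracy. For each $\gamma>\gamma_{*}$, the filter \eqref{eq:filter} satisfies \eqref{eq:exact}, and it satisfies \eqref{eq:mixed} for small $\sigma$. The trade-off is thus absent for the angular error as well.

\section{Conclusion}\label{sec:conclusion}

For attitude kinematics with fixed vector directions, one filter has been shown to have both the optimal global $\mathcal{L}_{2}$ gain for the chordal error and the optimal small-noise mean square error. For the general model \eqref{eq:system}, the levels compatible with optimal small-noise accuracy have been determined exactly. For the output error, the absence of a trade-off has a topological cause. Every closed manifold admits a measurement which lies at the mean of equally plausible states, and this forces on every filter a gain at least as large as that of the Kalman filter.

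The results have limitations. Mean square optimality holds to leading order as $\sigma\to0$, and the small exponent $\alpha$ may make the approach slow. The parameters supplied by the proof are conservative, and no simulations are reported. The filter which attains the optimal gain exactly is randomized. The lower bound uses unconstrained additive errors, so it need not apply to sensors whose outputs always have unit length. Gyro bias and time-varying reference directions are not covered.

\end{document}
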